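# SPARSE APPROXIMATION AT EVERY SPARSITY OVER DICTIONARIES THAT ARE INCOHERENT ON AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors in the exponent, the cost of computing a nearly optimal $m$-term approximation over an incoherent dictionary. For every dictionary and every signal, a deterministic algorithm comes within a factor $1+\varepsilon$ of the optimal error in time $\exp\widetilde O(1+\chi/\varepsilon^2)$. Here $\chi$ is the largest sum of squared correlations between two sets of $m$ atoms. No assumption is made on the sparsity, the conditioning or any individual inner product. Under the randomized Exponential Time Hypothesis, the exponent is optimal in both $\chi$ and $\varepsilon$. The algorithm also gives a constant factor in quasi-polynomial time whenever the Babel function is bounded by a constant less than one. For every constant greater than one, the problem is NP-hard to approximate at all.

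## 1. INTRODUCTION

A *dictionary* is a collection of unit vectors $\varphi_1,\dots,\varphi_N$, called *atoms*, which we arrange as the columns of a matrix $\Phi$. Given a signal $x$ and an integer $m$, the *sparse approximation problem* asks for the combination $a_{\rm opt}$ of at most $m$ atoms that lies closest to $x$ in the Euclidean norm. Exhaustive search takes about $N^m$ steps. In general it is NP-hard even to decide whether the optimal error is zero [1].

Small correlations make the problem easier. The *coherence* $\mu$ is the largest absolute inner product between distinct atoms. The *Babel function* $\mu_1(m)$ is the largest sum of absolute inner products between one atom and at most $m$ others. Improving on [2], Tropp, Gilbert, Muthukrishnan and Strauss [3] approximated the optimal error within the factor
$$\sqrt{1+2m\mu_1(m)/(1-2\mu_1(m))^2}$$
when $\mu_1(m)<\frac12$. Livshitz [4] obtained the factor 3 with $2m$ terms when $\mu m\le\frac1{20}$, and constant factors are also known under the restricted isometry property [5]. Each of these hypotheses forces every set of $m$ atoms to be well conditioned. In terms of coherence, they all stop at $m\approx1/\mu$.

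Less is known past that point. Çivril [6] showed, assuming the Unique Games Conjecture, that constant factors are hard at coherence $m^{-1+\delta}$. Dragotti and Lu [7] find exact representations over spikes and sines for $m<\sqrt2/\mu$. Abo Khamis, Gilbert, Ngo and Rudra [8] bound the number of good approximations and ask for algorithms. Kelner, Koehler, Meka and Rohatgi [9] treat regression when the full Gram matrix has a few outlying eigenvalues, with bounds exponential in $m$. For the different task of certifying that a random matrix with $d$ rows is a restricted isometry, time $\exp\widetilde O(m^2/d)$ suffices [10] and appears to be necessary [11].

This paper gives an approximation scheme that works for every dictionary, signal and sparsity, together with a matching lower bound. Its cost is governed by the *mean square* of the correlations. The main difficulty is that the optimal atoms may be almost linearly dependent. Their coefficients can then occupy as many as $m$ different scales, and we cannot afford a separate search at each scale.

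Several ingredients are borrowed. Guessing a sample in order to linearize a quadratic problem goes back to [12]; see also [13]. Our sampling estimator is the one used in [14]. Our screening step resembles the peeling procedure of [9], and we analyze it with a determinant potential from online learning [15]. The last step combines a relaxation in the style of [16] with pipage rounding [17].

## 2. ALGORITHM AND ANALYSIS

### 2.1. Overall results

The input consists of the inner products among the atoms and the signal, given as rational numbers. Running times omit a factor polynomial in the input length. Unmarked norms are Euclidean, and $0<\varepsilon\le\frac12$.

The result is simplest to state in terms of coherence.

**Theorem 1** *Let the dictionary have coherence $\mu$. For every signal $x$ and every $m$, a deterministic algorithm finds an $m$-term approximation $a_m$ with*
$$\|x-a_m\|\le(1+\varepsilon)\,\|x-a_{\rm opt}\|$$
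*in time* $\exp O\big((1+\mu^2m^2/\varepsilon^2)\log^4(N/\varepsilon)\big)$.

When $\mu m$ is a small constant, the factor in [3] is of order $\sqrt m$. Theorem 1 gives $1+\varepsilon$ in quasi-polynomial time for every constant value of $\mu m$. It continues to beat exhaustive search until $m$ is within logarithmic factors of $1/\mu^2$.

The full theorem does not involve the coherence. For a matrix $E$, write $E_{IJ}$ for the submatrix with rows $I$ and columns $J$. Define the *crosstalk* of $E$ at order $m$ as
$$\max_{|I|,|J|\le m}\|E_{IJ}\|_F^2 ,$$
where $\|\cdot\|_F$ is the Frobenius norm. Let $G=\Phi^*\Phi$ be the Gram matrix.

**Theorem 2** *Fix a rational $\beta\in[0,1)$. Suppose we are given a splitting $G=I+B+E$ into symmetric matrices, where the absolute row sums of $B$ are at most $\beta$. Suppose we are also given an upper bound $\chi$ on the crosstalk of $E$ at order $m$. For every signal $x$, a deterministic algorithm finds an $m$-term approximation with*
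$$\|x-a_m\|\le(1+\varepsilon)\sqrt{\frac{1+\beta}{1-\beta}}\;\|x-a_{\rm opt}\|$$
*in time* $\exp O\big((1+\chi/\varepsilon^2)\log^4(N/\varepsilon)\big)$.

The choice $B=0$ is available for every dictionary and gives the factor $1+\varepsilon$. Theorem 1 follows by taking $\chi=\mu^2m^2$.

Crosstalk is much more stable than coherence. Appending one arbitrary atom can raise the coherence to one and destroy the restricted isometry property. By Geršgorin's theorem, it raises the crosstalk of $G-I$ by at most $2+2\mu_1(m)$.

The matrix $B$ absorbs strong local correlations. For example, take the two-impulse atoms $\frac{\sqrt{35}}6\delta_j+\frac16\delta_{j+1}$ of [3] together with the real Fourier basis of $\mathbb R^d$. The coherence is bounded below by a constant, and the Babel function exceeds $\frac12$ once $m$ is of order $\sqrt d$. Placing the correlations between neighboring impulse pairs in $B$ gives $\beta=\frac13$ and $\chi=3m^2/d$. For fixed $\varepsilon$ and every $m$, we obtain the factor $(1+\varepsilon)\sqrt2$ in time $\exp\widetilde O(1+m^2/d)$.

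Every quasi-incoherent dictionary has such a splitting.

**Corollary 3** *If $\mu_1(s)\le\beta<1$ for some $s$, then Theorem 2 applies to every $m$ with $\chi=(m/s)^2$. In particular, $\mu_1(m)\le\beta<1$ gives a constant factor in quasi-polynomial time.*

*Proof.* Let $B$ consist of the off-diagonal entries of $G$ with magnitude at least $1/s$. Each row has fewer than $s$ of them, so their absolute sum is at most $\beta$. All entries of $E$ have magnitude below $1/s$. □

Neither the exponent nor the restriction on $\beta$ can be substantially improved.

**Theorem 4** *(a) Assume the randomized Exponential Time Hypothesis. Fix rationals $\gamma>0$ and $\delta\ge0$ such that $\vartheta=2-2\gamma+2\delta$ lies in $(0,1]$. There are constants $c,C>0$ such that no randomized algorithm achieves the factor $1+cm^{-\delta}$ at coherence at most $m^{-\gamma}$ in time $\exp(m^\vartheta/\log^Cm)$. This holds even when the dictionary is a basis with $N=2m$.*

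*(b) For every fixed $\beta>1$, it is NP-hard to decide whether the optimal error is zero, even when $\mu_1(s)\le\beta$ for all $s$.*

In part (a), $m^\vartheta$ is of order $\mu^2m^2/\varepsilon^2$. Theorem 1 is therefore optimal, up to logarithms in the exponent, across the range from quasi-polynomial time to exhaustive search. Part (b) and Corollary 3 place the boundary of quasi-polynomial approximability at $\mu_1(m)=1$, unless NP has quasi-polynomial algorithms.

### 2.2. Structural lemmas

Implied constants may depend on $\beta$. By appending orthonormal atoms orthogonal to everything else, we may assume $N\ge1/\varepsilon$. We may also assume
$$\chi<\varepsilon^2m, \tag{1}$$
since exhaustive search is fast enough otherwise. Put
$$k=1+\chi,\qquad \alpha=1-\beta,\qquad A=I+B .$$
The eigenvalues of $A$ lie in $[\alpha,2]$. By the Neumann series, the absolute row and column sums of $A^{-1}$ are at most $1/\alpha$.

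Define $\Psi=\Phi A^{-1}$, with columns $\psi_i$, and $H=A^{-1}E$. Then
$$\Psi^*\Phi=I+H,\qquad \|\psi_i\|\le1/\alpha .$$
Cauchy–Schwarz gives $\|H_{iJ}\|^2\le\alpha^{-1}\sum_l|(A^{-1})_{il}|\,\|E_{lJ}\|^2$. After summing over $i\in I$, each row of $E$ has weight at most $\alpha^{-2}$, and the total weight is at most $\alpha^{-2}|I|$. Hence
$$\|H_{IJ}\|_F^2\le\alpha^{-2}\max_{|I'|\le|I|}\|E_{I'J}\|_F^2 . \tag{2}$$

The approximate Parseval lemma of [3] fails in our setting, because small sets of atoms can be dependent. One side of it survives outside a subspace of low dimension.

**Lemma 5** *Let $\Lambda$ index at most $2m$ atoms.*

*(a) Their span has a subspace $F_1$ of codimension $O(\chi)$ whose orthogonal projector $P_1$ satisfies*
$$\|P_1y\|^2\le\frac2\alpha\sum_{j\in\Lambda}\langle y,\varphi_j\rangle^2\quad\text{for all }y .$$

*(b) There is a set $W\subset\Lambda$ of size $O(\chi)$ such that $\|g\|\le N^{O(1)}\|\Phi g\|$ for all $g$ supported on $\Lambda\setminus W$.*

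*Proof.* Let $V$ be spanned by the eigenvectors of $G_{\Lambda\Lambda}$ with eigenvalue below $\alpha/2$. Every unit vector $v\in V$ has $v^*Ev\le-\alpha/2$. Therefore
$$\tfrac14\alpha^2\dim V\le\|E_{\Lambda\Lambda}\|_F^2\le4\chi .$$
Part (a) follows from the singular value decomposition, with $F_1=\Phi_\Lambda V^\perp$.

For (b), write a basis of $V$ as the columns of a matrix. Let $W$ index $\dim V$ rows whose determinant has the largest magnitude. By Cramer's rule, $\|v\|_\infty\le\|v_W\|_1$ on $V$, so $\|v\|\le N\|v_W\|$. Write $g=v+g'$ with $v\in V$ and $g'\perp V$. Since $g$ vanishes on $W$, we have $v_W=-g'_W$, and so $\|g\|\le(N+1)\|g'\|$. Finally, $\|\Phi g\|^2\ge\frac\alpha2\|g'\|^2$. □

We describe the algorithm as though an oracle that knows the optimal solution supplied it with *hints*. Each hint is a string of $O(\log N)$ bits. Section 2.6 removes the oracle.

**Lemma 6 (Sampling)** *Let $M$ be a known matrix with $N$ columns and at most $2N$ rows. Suppose the oracle holds a vector $h$ supported on a set $R$, with $\|h\|\le1$. For any positive integer $t\le N^{O(1)}$, we can use $O(t\log N)$ hints to compute a vector $y$ with*
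$$|y_i-(Mh)_i|^2\le\|M_{iR}\|^2/t\quad\text{for every }i .$$

*Proof.* Round the entries of $h$ toward zero to multiples of $1/(2Nt)$, and call the result $\bar h$. This changes $(Mh)_i$ by at most $\|M_{iR}\|/(2\sqrt t)$.

Draw the index $j$ with probability $\bar h_j^2$ and set $X_i=M_{ij}/\bar h_j$. With the remaining probability, set $X_i=0$. Then $X_i$ has mean $(M\bar h)_i$ and second moment at most $\|M_{iR}\|^2$. By Chebyshev's inequality, an average of $16t$ draws is within $\|M_{iR}\|/(2\sqrt t)$ of the mean with probability at least $\frac34$.

With positive probability, the median of $O(\log N)$ independent averages has this accuracy in all rows at once. The hints are the pairs $(j,\bar h_j)$ from one successful outcome. □

We measure the sampling error with a pair of norms:
$$\|g\|_{[s]}^2=\|g\|^2+\frac{\|g\|_1^2}{s},\qquad \|e\|_{[s]*}^2=\min_{e=e'+e''}\big(\|e'\|^2+s\|e''\|_\infty^2\big).$$
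They satisfy $|\langle g,e\rangle|\le\|g\|_{[s]}\|e\|_{[s]*}$. If $g$ has at most $s$ nonzero entries, then $\|g\|_{[s]}^2\le2\|g\|^2$. Letting $e'$ consist of the $s$ largest entries of the error, we see that Lemma 6 with $M=E$ gives
$$\|y-Eh\|_{[s]*}^2\le\frac2t\max_{|I|\le s}\|E_{IR}\|_F^2 . \tag{3}$$

### 2.3. Analysis of the first phase

Write $a_{\rm opt}=\Phi b$. Let $S$ be the support of $b$, and put $\sigma=\|x-\Phi b\|$. For a set $T$, the vector $b_T$ agrees with $b$ on $T$ and vanishes elsewhere. The first phase removes all coefficients that are much larger than $\sigma$.

Set $\lambda=16k/(\alpha^3m)$, and note that $\lambda\ge1/N$. The oracle first enlarges $S$ to a set $\Lambda$. Starting from $\Lambda=S$, it repeatedly adds any outside index $i$ with $\|H_{i\Lambda}\|^2>\alpha\lambda/4$. After $m$ additions we would have $|\Lambda|\le2m$ and $\|H_{\Lambda\Lambda}\|_F^2>4k/\alpha^2$, contrary to (2). So the process ends with $|\Lambda|\le2m$ and
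$$\|H_{i\Lambda}\|^2\le\alpha\lambda/4\quad\text{for all }i\notin\Lambda . \tag{4}$$

The algorithm maintains a set $T\subset\Lambda$ of accepted indices and a set $Z$ of rejected indices, disjoint from $\Lambda$. Both are initially empty. Let $F_T$ be the span of $x$ and the atoms in $T$, and define the quadratic form
$$Q(u)=\lambda\|u\|^2+\|\Psi_Z^*u\|^2 .$$
Call an index $i\notin T$ *prominent* if $\langle u,\psi_i\rangle^2>Q(u)$ for some $u\in F_T$. An index in $Z$ is never prominent.

*Screening* repeats the following operation until no index is prominent. Take the first prominent index, accept it if it lies in $\Lambda$, and reject it otherwise. To make this possible, the oracle announces at the outset all the indices that will ever be rejected. This list is short.

**Lemma 7** *Throughout the first phase, $|Z|=O(k\log N)$.*

*Proof.* Let $v_i$ be the projection of $\psi_i$ onto $F_\Lambda$. On $F_\Lambda$, consider the operator
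$$M=I+\lambda^{-1}\sum_{z\in Z}v_zv_z^* ,$$
so that $Q(u)=\lambda u^*Mu$. Since $F_T\subset F_\Lambda$, a prominent index satisfies $v_i^*M^{-1}v_i>\lambda$. Rejecting it multiplies $\det M$ by $1+\lambda^{-1}v_i^*M^{-1}v_i>2$. Thus $\det M\ge2^{|Z|}$.

Extend an orthonormal basis of the subspace $F_1$ in Lemma 5(a) to one of $F_\Lambda$. By Hadamard's inequality, $\det M$ is at most the product of its diagonal entries in this basis. There are $O(k)$ entries outside $F_1$, each at most $N^{O(1)}$. The product of the others is at most
$$\exp\Big(\frac1\lambda\sum_{z\in Z}\|P_1\psi_z\|^2\Big)\le\exp\Big(\frac2{\alpha\lambda}\sum_{z\in Z}\|H_{z\Lambda}\|^2\Big)\le e^{|Z|/2},$$
by (4). Hence $2^{|Z|}\le N^{O(k)}e^{|Z|/2}$. The lemma follows because $2>e^{1/2}$. □

Put $K=100N^2/\alpha$ and $\rho=\|b_{S\setminus T}\|$. When screening halts, the oracle reports whether $\rho\le K\sigma$. If so, we stop. Otherwise we perform a *pursuit step* and resume screening.

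Define the *active set* and the *price* of a pursuit step by
$$R=\{j\in S\setminus T:|b_j|\ge\rho/K\},\qquad s=|R|,$$
$$\kappa=\lambda s+\max_{|I|\le s}\|E_{IR}\|_F^2+\lambda^{-1}\|H_{ZR}\|_F^2 .$$

**Lemma 8** *Suppose that no index is prominent and that $\rho>K\sigma$. With $O(\kappa\log N)$ hints, we can add indices of $\Lambda$ to $T$ so that $\rho$ falls by at least half.*

*Proof.* Put $h=b_R/\rho$ and $u=(x-\Phi b_T)/\rho$. The inactive part of $b_{S\setminus T}$ has norm at most $\rho/100$, so $0.99\le\|h\|\le1$. The vector $u$ lies in $F_T$, and $u=\Phi h+r$ with $\|r\|\le N/K$. Consequently,
$$\Psi^*u=h+Hh+f,\qquad\text{where }\|f\|_\infty\le\frac1{100N}. \tag{5}$$
In particular, $\|f\|\le0.01$ and $\|f\|^2\le\lambda$. By (2), we also have $\|H_{RR}\|_F^2\le\kappa/\alpha^2$.

*The price is bounded below.* Suppose $\kappa\le1$. Then $\|\Phi h\|^2\le2+\|E_{RR}\|_F\le3$. Since $h$ vanishes on $Z$, equation (5) gives $\|\Psi_Z^*u\|^2=O(\lambda)$. Thus $Q(u)=O(\lambda)$. No index is prominent, so
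$$\|\Psi_R^*u\|^2\le sQ(u)=O(\kappa).$$
On the other hand, (5) gives $\|\Psi_R^*u\|\ge0.98-\sqrt\kappa/\alpha$. Therefore $\kappa=\Omega(1)$, and we can afford a constant number of extra hints to specify the parameters of the step.

*Sampling.* Choose a power of two $\theta$ with $0.01\le\theta\sqrt s\le0.02$. Apply Lemma 6 to $E$ and $H$, with $t=\lceil10^4\kappa/\alpha^2\rceil$. We obtain an estimate $y$ of $Eh$ and an estimate $y'=Hh+e$ of $Hh$. By (3), (4) and the definition of $\kappa$,
$$\|y-Eh\|_{[s]*}\le1,\qquad\|e_R\|\le0.01,\qquad\|e_Z\|^2\le\lambda,\qquad|e_i|\le\theta\ \ (i\notin\Lambda). \tag{6}$$

*A coarse estimate of $u$.* Compute a vector $g$ that minimizes $\|g\|_{[s]}^2+\|Eg-y\|_{[s]*}^2$. The candidate $h$ shows that the minimum is at most 3. Hence $\|h-g\|_{[s]}$ and $\|E(h-g)\|_{[s]*}$ are both $O(1)$. Since $G=A+E$, it follows that $\|\Phi(h-g)\|=O(1)$.

Now let $\hat u$ minimize
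$$\mathcal L(v)=\lambda\|v-\Phi g\|^2+\|\Psi_Z^*v-y'_Z\|^2$$
over $v\in F_T$. The quadratic part of $\mathcal L$ is $Q$. By (5) and (6),
$$Q(u-\hat u)=\mathcal L(u)-\mathcal L(\hat u)\le\mathcal L(u)=O(\lambda).$$

*Correction.* For $i\notin T$, let $d_i\in F_T$ represent the functional $\langle\cdot,\psi_i\rangle$ in the inner product defined by $Q$. Since $i$ is not prominent, $Q(d_i)\le1$.

While some $i\notin T$ has $|\langle u-\hat u,\psi_i\rangle|>\theta$, the oracle names $i$ and the sign of this inner product. We add $\theta d_i$ to $\hat u$ with that sign. Each correction lowers $Q(u-\hat u)$ by more than $2\theta^2-\theta^2=\theta^2$. So there are $O(\lambda/\theta^2)=O(\kappa)$ corrections.

*Selection.* Put $\hat h=\Psi^*\hat u-y'$. By (5),
$$|\hat h_i-h_i|\le2\theta+|e_i|\quad\text{for }i\notin T .$$
Accept every $i\notin T$ with $|\hat h_i|>3\theta$. By (6), no index outside $\Lambda$ is accepted. An active index that is not accepted has $|h_i|\le5\theta+|e_i|$. The new value of $\rho$ is therefore at most
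$$(5\theta\sqrt s+0.01+0.01)\,\rho<\rho/2 .\qquad\square$$

We now add up the prices. An index $j$ is active only while $\rho/K\le|b_j|\le\rho$, so it is active in $O(\log N)$ steps. This bounds each of the three terms of $\kappa$.

- The sizes $s$ sum to $O(m\log N)$, so the first terms total $O(k\log N)$.
- The union $I^\star$ of the maximizing row sets has $O(m\log N)$ elements. The second terms total at most $O(\log N)\,\|E_{I^\star S}\|_F^2=O(k\log^2N)$.
- By (4) and Lemma 7, the third terms total $O(|Z|\log N)=O(k\log^2N)$.

After $O(k\log^3N)$ hints, we therefore hold a set $T\subset\Lambda$ with $\|b_{S\setminus T}\|\le K\sigma$. The count does not depend on the sizes of the coefficients. It remains to discard the indices of $T$ that lie outside $S$.

**Lemma 9** *With $O(k)$ further hints, we can find a set $T_0\subset S$ with the following properties. If $\sigma=0$, then $T_0=S$. If $\sigma>0$, we can rescale so that $1\le\sigma\le2$ and compute a signal $x_0\in x+\operatorname{span}\Phi_{T_0}$. For this signal there is a vector $c^\star$ supported on $S$ such that*
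$$\sigma\le\|x_0-\Phi c^\star\|\le(1+2\varepsilon)\sigma .$$
*The entries of $c^\star$ lie in the grid $\Gamma$ of multiples of $N^{-2}$ with magnitude at most $N^{O(1)}$.*

*Proof.* The oracle names the set $W\subset T$ from Lemma 5(b), applied to $T$. For $w\in\mathbb R^W$, let $v(w)$ minimize $\|x-\Phi v\|$ among the vectors supported on $T$ that equal $w$ on $W$. This is a known affine function of $w$.

The vector $\Phi(v(b_W)-b_T)$ is an orthogonal projection of $x-\Phi b_T$, and $\|x-\Phi b_T\|\le N^{O(1)}\sigma$. Lemma 5(b) therefore gives
$$\|v(b_W)-b_T\|\le\tau,\qquad\text{where }\tau=N^{O(1)}\sigma .$$
Define $T_0=\{i\in T:|v_i(b_W)|>\tau\}$. Then $T_0\subset S$, and $|b_i|\le2\tau$ on $T\setminus T_0$. If $\sigma=0$, then $S\subset T$ and $\tau=0$, so $T_0=S$.

The set $T_0$ is determined by the signs of the $2|T|$ affine functions $v_i(w)\pm\tau$ of the point $(w,\tau)\in\mathbb R^{|W|+1}$. These functions have at most $(4|T|+1)^{|W|+1}=N^{O(k)}$ sign patterns. We list the patterns, and $O(k)$ hints select the right one.

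Suppose $\sigma>0$. The distance from $x$ to $\operatorname{span}\Phi_{T_0}$ is computable and lies between $\sigma$ and $N^{O(1)}\sigma$. So one hint gives the required rescaling. Put
$$c=b-v(b_W)_{T_0},\qquad x_1=x-\Phi\,v(b_W)_{T_0}.$$
Then $c$ is supported on $S$, $\|c\|\le N^{O(1)}$ and $\|x_1-\Phi c\|=\sigma$. It follows that $\|x_1\|\le N^{O(1)}$.

Moreover, $x_1$ lies in the known affine space $\{x-\Phi\,v(w)_{T_0}\}$, which has dimension $O(k)$. Thus $O(k)$ hints specify a point $x_0$ of this space within distance $\varepsilon$ of $x_1$.

Round $c$ toward zero to the grid to obtain $c^\star$. This moves $\Phi c$ by at most $1/N\le\varepsilon$, which proves the upper bound. The lower bound follows from the optimality of $b$. □

### 2.4. Analysis of the second phase

If $\sigma=0$, projecting $x$ onto the atoms in $T_0$ solves the problem. Assume $\sigma>0$, and put $\bar\sigma=\|x_0-\Phi c^\star\|\ge1$. The second phase replaces the squared error by a strongly convex upper bound that is nearly exact at $c^\star$.

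**Lemma 10** *Suppose we know an $m$-sparse vector $c^0$ and a positive number $\Delta\ge\|c^\star-c^0\|$. Let $N^{-O(1)}\le\eta\le1$. With $O((1+\chi/\eta^2)\log N)$ hints, we can construct a function $q$ such that*

1. *$q(c)\ge\|x_0-\Phi c\|^2$ for all $c$;*
2. *$q(c^\star)\le\bar\sigma^2+3\eta\Delta^2$;*
3. *$q(c)-\alpha\|c\|^2$ is convex.*

*Proof.* Put $h=c^\star-c^0$ and $s=2m$. Apply Lemma 6 to $E$ and $h/\Delta$, with $t=1+\lceil8\chi/\eta^2\rceil$. By (3), we obtain $y$ with $\|Eh-y\|_{[s]*}\le\eta\Delta$. Writing $g=c-c^0$, define
$$q(c)=\|x_0-\Phi c\|^2-\langle g,Eg-y\rangle+\frac\eta2\|g\|_{[s]}^2+\frac1{2\eta}\|Eg-y\|_{[s]*}^2 .$$
The sum of the last two terms is at least $|\langle g,Eg-y\rangle|$. This proves the first property, and it also gives
$$q(c^\star)\le\bar\sigma^2+\eta\|h\|_{[s]}^2+\eta^{-1}\|Eh-y\|_{[s]*}^2\le\bar\sigma^2+3\eta\Delta^2 .$$
The first two terms of $q$ form a quadratic with matrix $G-E=A\succeq\alpha I$. The last two terms are convex. □

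*Proof of Theorem 2.* We first approach $c^\star$, then solve a relaxation, and finally round its solution.

*Refinement.* Start with $c^0=0$ and $\Delta=N^{O(1)}$. While $\Delta^2\ge32\bar\sigma^2/\alpha$, as reported by the oracle, apply Lemma 10 with $\eta=\alpha/96$. Let $c$ minimize $q$. By strong convexity,
$$\alpha\|c-c^\star\|^2\le q(c^\star)-q(c)\le\bar\sigma^2+3\eta\Delta^2\le\alpha\Delta^2/16 .$$
Replace $c^0$ by an $m$-sparse vector in $\Gamma^N$ nearest to $c$. Since $c^\star$ is also such a vector, the new $c^0$ is within $2\|c-c^\star\|\le\Delta/2$ of $c^\star$. We may therefore halve $\Delta$. After $O(\log N)$ rounds and $O(k\log^2N)$ hints, we have $\Delta^2<32\bar\sigma^2/\alpha$.

*Relaxation.* Apply Lemma 10 once more, with $\eta=\varepsilon\alpha/96$. Now $q(c^\star)\le(1+\varepsilon)\bar\sigma^2$.

Call an index *exceptional* if its row of $E$ has an entry of magnitude above $\varepsilon$. Any $m$ such entries would fit in an $m\times m$ submatrix and contradict (1). So all of them fit in one such submatrix, and there are at most $\chi/\varepsilon^2$ exceptional indices. The oracle reveals $c_i^\star$ for each.

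The variables of the relaxation are probability distributions $p_1,\dots,p_N$ on $\Gamma$. Let $c_i$ be the mean of $p_i$, and let $V$ be the sum of the variances. Put $z_i=1$ for $i\in T_0$, and $z_i=p_i(\Gamma\setminus\{0\})$ otherwise. We solve
$$\text{minimize }\ q(c)+\alpha V\qquad\text{subject to }\ \sum_iz_i\le m,$$
where $p_i$ is fixed to the point mass at $c_i^\star$ for each exceptional $i$.

The function $V+\|c\|^2$ is linear in $p$, so the problem is convex by Lemma 10. The point masses at $c^\star$ are feasible because $T_0\subset S$. Hence the minimum is at most $(1+\varepsilon)\bar\sigma^2$.

*Rounding.* Take an optimal solution, and fix $w_i=c_i/z_i$, with $w_i=0$ when $z_i=0$. By Cauchy–Schwarz, the variance of $p_i$ is at least $w_i^2z_i(1-z_i)$. Define
$$\Theta(z)=\Big\|x_0-\sum_iz_iw_i\varphi_i\Big\|^2+(1+\beta+\varepsilon)\sum_iw_i^2z_i(1-z_i).$$
At the optimal solution,
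$$\Theta(z)\le\frac{1+\beta+\varepsilon}\alpha\big(q(c)+\alpha V\big)\le\frac{1+\beta}{1-\beta}(1+\varepsilon)^2\bar\sigma^2 .$$

Suppose two coordinates $z_i,z_j$ are fractional. Neither index is exceptional, so $|G_{ij}|\le\beta+\varepsilon$. Along the line that raises $z_i$ and lowers $z_j$ at the same rate, the quadratic coefficient of $\Theta$ is
$$\|w_i\varphi_i-w_j\varphi_j\|^2-(1+\beta+\varepsilon)(w_i^2+w_j^2)\le0 .$$
We can therefore move along this line, without increasing $\Theta$, until one of the two coordinates reaches 0 or 1. Repeat this operation.

If a single fractional coordinate remains, $\Theta$ is concave in it as well, and we move it to the better endpoint. The sum of the coordinates stays at most $m$ because $m$ is an integer.

The final $z$ selects at most $m$ atoms, including those in $T_0$. Let $a_m$ be the projection of $x$ onto their span. This span contains $x-x_0$, so
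$$\|x-a_m\|\le\sqrt{\Theta(z)}\le(1+\varepsilon)(1+2\varepsilon)\sqrt{\frac{1+\beta}{1-\beta}}\;\sigma .$$
Running the algorithm with $\varepsilon/5$ gives the stated factor. The two phases together use
$$O\big(k\log^3N+\chi\varepsilon^{-2}\log N\big) \tag{7}$$
hints. Section 2.6 converts this count into the stated running time. □

### 2.5. Lower bounds

*Proof of Theorem 4(a).* We use a standard consequence of sparsification [18], the quasi-linear PCP theorem [19] and the reductions of [20]. Under the randomized Exponential Time Hypothesis, there are constants $D,\zeta,C_0>0$ for which the following problem has no randomized algorithm with running time $\exp(n/\log^{C_0}n)$. Given an integer $\ell$ and an $n$-vertex graph of maximum degree $D$, distinguish a maximum cut of at least $\ell$ (YES) from one of at most $\ell-\zeta n$ (NO).

We first spread the graph over a dense matrix, using a random embedding of $\ell_2$ into $\ell_1$. Such embeddings are used to prove hardness of matrix norms in [21]. Let $U$ be the signed edge–vertex incidence matrix. Let $\Xi$ be a matrix of independent random signs with $n'=C_1n$ rows, and put $M=\Xi U$. The entries of $M$ have magnitude at most $D$. With probability $1-o(1)$, its operator norm is $O(\sqrt n)$ [22].

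For $s\in\{\pm1\}^n$, the vector $Us$ has $\operatorname{cut}(s)$ nonzero entries, each equal to $\pm2$. Thus
$$\mathbb E\|Ms\|_1=2n'\Big(\sqrt{2\operatorname{cut}(s)/\pi}+O(1)\Big).$$
Changing one entry of $\Xi$ changes $\|Ms\|_1$ by at most 4. By the bounded differences inequality, a deviation of $\eta n'\sqrt n$ has probability at most $2\exp(-\eta^2n'/(8D))$.

Choose $\eta$ small compared with $\zeta/\sqrt D$. Then choose $C_1$ large enough for a union bound over all $s$. With probability $1-o(1)$, the quantity $\omega=\max_s\|Ms\|_1$ satisfies
$$\omega\ge\omega_0\ \text{ in the YES case},\qquad\omega\le\omega_0-\Omega(n^{3/2})\ \text{ in the NO case}, \tag{8}$$
for a computable threshold $\omega_0$.

Put $L=\lceil n^{1/\vartheta-1}\rceil$ and $m=(n+n')L$, so that $n=\Theta(m^\vartheta)$. Let $\nu$ be a rational within a factor of two of $c_1m^{-\gamma}$, where $c_1$ is a small constant. Put $\xi=\nu m/\sqrt n$, which is $\Theta(c_1m^{-\delta})$. With $J_L$ the $L\times L$ matrix of ones, define
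$$Y=\nu\begin{pmatrix}0&M\\M^*&0\end{pmatrix}\otimes J_L,\qquad G=I+\begin{pmatrix}Y&-Y\\-Y&Y\end{pmatrix}.$$
The operator norm $\tau$ of $Y$ is $O(\xi)$. For small $c_1$ we have $\tau\le\frac14$, and $G$ is the Gram matrix of a basis of $2m$ atoms with coherence at most $m^{-\gamma}$. The minimum of $v^*Yv$ over $[-1,1]^m$ is $-2\nu L^2\omega$, and a sign vector attains it.

Let $x=\Phi\mathbf 1$. For a coefficient vector $c=(c^+,c^-)$,
$$\|x-\Phi c\|^2=\|\mathbf 1-c\|^2+(c^+-c^-)^*Y(c^+-c^-).$$
Choosing one atom from each pair according to the best sign vector shows that $\sigma^2\le m-2\nu L^2\omega$.

Conversely, every $m$-sparse $c$ has the form $\mathbf 1_\Lambda+g$, where $|\Lambda|=m$ and $g$ is supported on $\Lambda$. Its squared error is at least
$$m-2\nu L^2\omega+(1-2\tau)\|g\|^2-2\tau\sqrt{2m}\,\|g\|\ \ge\ m-2\nu L^2\omega-4\tau^2m .$$

By (8), the values of $\sigma^2$ in the two cases are separated by $\Omega(\xi m)-O(\xi^2m)$. For small $c_1$, this is $\Omega(\xi m)$. Since $\sigma^2\le m$, an approximation within the factor $1+cm^{-\delta}$ distinguishes the cases when the constant $c$ is small. The time bound follows from $n=\Theta(m^\vartheta)$. □

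*Proof of Theorem 4(b).* It is NP-hard to decide whether a vector $y$ is a combination of $\ell$ of the given unit vectors $u_1,\dots,u_n$ [1]. Take orthonormal vectors $e_i$ orthogonal to all of these, and set
$$\varphi_i^\pm=\sqrt\eta\,u_i\pm\sqrt{1-\eta}\,e_i,\qquad x=\sqrt\eta\,y .$$
The off-diagonal absolute row sums of the Gram matrix are at most $1+2n\eta$. This is at most $\beta$ for a small rational $\eta>0$. An exact representation of $x$ must give $\varphi_i^+$ and $\varphi_i^-$ equal coefficients. So $x$ has a representation with $2\ell$ terms exactly when $y$ has one with $\ell$ terms. □

### 2.6. Implementation

To remove the oracle, run the algorithm on every sequence of hints of length (7). Discard any run that fails, exceeds its time allowance or selects more than $m$ atoms. Return the best remaining approximation. One run receives the correct hints, so the error guarantee holds. The number of runs is $\exp O((1+\chi/\varepsilon^2)\log^4N)$.

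Each run uses exact rational arithmetic on inner products. Prominence is tested by solving a linear system for $d_i$ and checking whether $Q(d_i)>1$. A nearest sparse grid vector is found by rounding each coordinate and keeping the $m$ that reduce the distance most.

With auxiliary variables for the $\ell_1$ and $\ell_\infty$ norms, the minimizations in Lemma 8 and Section 2.4 are convex quadratic programs of polynomial size. They can be solved exactly in polynomial time [23]. Only index sets pass from one pursuit step to the next, and only grid vectors pass from one refinement round to the next. Bit lengths therefore stay polynomial.

The sign patterns in Lemma 9 are listed by adding one affine function at a time and testing each extension by linear programming. This takes $N^{O(k)}$ linear programs per run, which does not affect the bound. Accounting for the initial padding replaces $\log N$ by $\log(N/\varepsilon)$ and completes the proof of Theorem 2.

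We have not tried to optimize the power of the logarithm or the approximation factor for $\beta>0$. The boundary case $\mu_1(m)=1$ remains open.
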